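# Do More Data Help in Average-Cost Reinforcement Learning? Rigidity for Continuous States and a Monotone Algorithm for Finite Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for reinforcement learning describe the limit of infinitely many observations. They leave open whether additional data can be guaranteed not to worsen the learned policy in expectation. We study this question for average-cost problems.

For continuous states we prove a rigidity theorem. Consider any two algorithms that use a bounded number of transitions and return stationary policies. Suppose the first has expected cost at most that of the second on an arbitrarily small smooth neighborhood of the uniform transition density. Then their expected costs are *equal* on every problem with a continuous positive transition density. In this setting no algorithm dominates another, and if data never hurt, they never help.

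For a known finite state space, by contrast, we construct a single-trajectory algorithm whose expected cost is exactly nonincreasing on every problem. It is consistent on unichain problems whose sampling chain is irreducible. If actions are sampled uniformly and transition probabilities are within a known factor of uniform, it attains the minimax rate up to logarithms and a lower-order term.

## 1 Introduction

Kernel-based reinforcement learning estimates an optimal policy for a continuous-state Markov Decision Process (MDP) from one sample trajectory. Ormoneit and Glynn [OG00] showed that, under regularity conditions, the average cost of the learned policy converges to the optimum. They summarized the practical benefit by saying that more training data always improve the result. Read literally, this is a stronger property than convergence, and it is the one a user with a finite sample would like to have. In this work we ask whether *any* algorithm has it.

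For continuous states the answer is no, for a reason that goes well beyond learning curves. Theorem 1 shows that, among algorithms that use boundedly many transitions and return stationary policies, every algorithm is admissible over the MDPs with continuous positive densities. This includes the algorithm that ignores its data and the one that tries to maximize its cost. The obstruction appears already among MDPs that are uniformly smooth and mix almost perfectly in one step. It persists under adaptive exploration, access to a simulator, and known costs. The theorem concerns exact inequalities, and on such benign MDPs the violations may be very small. If costs must be learned and the densities have no uniform bounds, the harm can be as large as the benefit (Proposition 1).

For a known finite state space the answer is yes, even from a single passive trajectory with no resets and no mixing bound (Theorem 2). On a standard class of well-mixing MDPs, the guarantee costs only logarithmic factors in the leading term of the error. The main step is a signed identity that lets a trajectory of fixed length imitate a simulator exactly. The result is statistical, and the algorithm is not computationally efficient.

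Earlier work on monotone learning concerns supervised problems. Devroye, Györfi and Lugosi [DGL96, Problem 6.16] asked whether a universally consistent classifier can have monotone expected error. Pestov [Pes21] constructed one, and Bousquet et al. [BDK+22] showed that every classifier can be made monotone. Mhammedi [Mha21] obtained weaker forms of monotonicity for general losses. Theorem 1 shows that exact monotonicity does not carry over to continuous-state average-cost control. Recent results on average-cost learning, such as [KY23, ZZC25, LRA26], concern convergence and error bounds rather than monotonicity. Our negative argument uses an idea from the theory of unbiased tests, namely that a polynomial power function must be constant along a boundary; see [McC25]. Our positive argument is related to exact sampling from an unknown Markov chain [AGT92, LW95]. Crank and Fill [CF02] proved that such sampling cannot be made interruptible from one passive trajectory, which is why we use signs.

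Section 2 gives the definitions. Section 3 proves the rigidity theorem, and Section 4 constructs the monotone algorithm. Sections 5 and 6 discuss portfolio choice and conclude.

## 2 Learning Rules and Learning Curves

Consider an MDP with states in $\mathcal X=[0,1]^d$ and actions in $A=\{1,\dots,M\}$, where $M\ge2$. Action $a$ in state $x$ produces an outcome $w=(y,u)\in\mathcal X\times[0,1]^{d'}$, $d'\ge0$, with density $p(w|x,a)$. The next state is $y$. The cost is $\ell(w)$ for a fixed, known, smooth, nonconstant function $\ell$. The choice $d'=0$ gives a known state cost, and the choice $d'=1$, $\ell=u$ gives unknown costs observed with noise. Write $c(x,a)=\int\ell(w)p(w|x,a)\,dw$.

Let $\mathcal C$ be the set of densities $p$ that are strictly positive and continuous in $(x,w)$. Fix any integer $r\ge0$ and any $\delta>0$, and let

$$\mathcal N=\{p\in\mathcal C:\ p\text{ is }C^\infty,\ \|p-1\|_{C^r}<\delta\}.$$

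A *policy* is a stationary, possibly randomized, measurable rule $\mu(a|x)$. Let $P_\mu$ be its transition kernel, and let $\|\cdot\|$ denote the total variation norm. If $p\ge\rho$, then

$$\|\zeta P_\mu\|\le(1-\rho)\|\zeta\|\quad\text{for every signed measure }\zeta\text{ of total mass zero.}\tag{1}$$

Hence $\mu$ has a unique invariant law $\nu_\mu$, which we also regard as a law of state-action pairs. The average cost is $\eta_\mu(p)=\int c\,d\nu_\mu$, and $\eta^*=\inf_\mu\eta_\mu$.

Fix a proposal policy $\bar\mu$. A *learning rule with budget $m$* receives a random seed and one *stationary draw* $x^\circ\sim\nu_{\bar\mu}$. For $s=0,\dots,m-1$ it selects a pair $(x_s,a_s)$ using what it has seen, and observes $w_s\sim p(\cdot|x_s,a_s)$. It then returns a policy $\hat\mu$. All maps are jointly measurable. The definition covers a single trajectory with a fixed or stationary start, adaptive exploration, and simulators. The *expected cost* of the rule is

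$$L(p)=E_p[\eta_{\hat\mu}(p)].$$

An *algorithm* is a sequence of rules with budgets $m=0,1,\dots$, and $L_m$ is its learning curve. It is *monotone* on a class if $L_{m+1}\le L_m$ there for all $m$, and *consistent* if $L_m\to\eta^*$ there. We will need the following continuity property.

**Lemma 1** *Let $p,p_j\in\mathcal C$, and suppose that $\varepsilon_j(x)=\max_a\int|p_j-p|(w|x,a)\,dw\to0$ for every $x$.*

*(a) For a rule that ignores the stationary draw, the law of its seed and observed transitions under $p_j$ converges in total variation to the law under $p$.*

*(b) If also $p_j\ge\rho>0$ for all $j$, then $L(p_j)\to L(p)$ for every rule.*

*Proof.* Couple the two experiments step by step. They disagree with probability at most $E_p\sum_{s<m}\varepsilon_j(x_s)$, which tends to zero by bounded convergence. This proves (a).

For a given policy, the invariant laws satisfy $\nu-\nu_j=\nu(P-P_j)+(\nu-\nu_j)P_j$. By (1),

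$$\|\nu-\nu_j\|\le\rho^{-1}\|p\|_\infty\int\varepsilon_j(x)\,dx\to0$$

uniformly in the policy. Thus the average costs converge uniformly in the policy, and the stationary draws can be coupled as well. This proves (b). ∎

## 3 The "Delay-Line Property"

We will attach to an MDP a mechanism that refunds each expected cost $K$ steps later, attenuated by a factor $\theta^K$. At one strength the refund makes all policies tie, and beyond that strength it reverses their order. A rule with budget smaller than $K$ cannot track this reversal exactly.

Call an open cube $O\subset\mathcal X$ a *pocket* of $p=1+v$ if $v(y,u|x,a)=0$ whenever $x\in O$ or $y\in O$, and $\ell$ is nonconstant on $O\times[0,1]^{d'}$. Let $p\in\mathcal C$ be smooth and have a pocket. Define

$$g(x,a)=\int\ell(w)v(w|x,a)\,dw,\qquad V_\mu(x,y)=\sum_a\mu(a|x)\int v(y,u|x,a)\,du.$$

Under the density $1+\lambda v$, the invariant law of $\mu$ is

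$$\nu_{\lambda,\mu}=\sum_{i\ge0}\lambda^i\,\mathrm{Leb}\,V_\mu^i.\tag{2}$$

On measures of mass zero, $V_\mu$ acts as $P_\mu$. So (1) gives $\|\mathrm{Leb}\,V_\mu^i\|\le2(1-\min p)^{i-1}$ for $i\ge1$. Hence (2) converges absolutely, uniformly in $\mu$, for $|\lambda|\le R$ with some $R>1$. Put

$$\Phi_\lambda(\mu)=\int g\,d\nu_{\lambda,\mu},\qquad\Delta_\lambda(\mu)=\Phi_\lambda(\mu)-\Phi_\lambda(\bar\mu).$$

Since $\ell$ is nonconstant over the pocket, there is a smooth $\chi(w)$, compactly supported over $O$, with $\int\chi=0$ and $\int\chi\ell=1$. Given $K\ge2$, choose orthonormal functions $\psi_1,\dots,\psi_{K-1}\in C_c^\infty(O)$ such that each $\psi_k(y)$ is orthogonal in $L^2(dw)$ to $1$, $\ell$ and $\chi$. This is possible because three linear constraints leave an infinite-dimensional space. Define $p_{\lambda,\theta}=1+\lambda v+\theta e_\lambda$, where

$$e_\lambda(w|x,a)=-\big(g(x,a)-\Phi_\lambda(\bar\mu)\big)\psi_1(y)+\sum_{k=1}^{K-2}\psi_k(x)\psi_{k+1}(y)+\psi_{K-1}(x)\chi(w).\tag{3}$$

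Then $p_{1,0}=p$, and $p_{\lambda,\theta}\in\mathcal N$ for all $(\lambda,\theta)$ near the origin.

**Lemma 2** *For $(\lambda,\theta)$ near the origin, and also at $(1,0)$, the invariant law of $\bar\mu$ under $p_{\lambda,\theta}$ is $\nu_{\lambda,\bar\mu}$, and every policy satisfies*

$$\eta_\mu(p_{\lambda,\theta})-\eta_{\bar\mu}(p_{\lambda,\theta})=(\lambda-\theta^K)\,\Delta_\lambda(\mu).\tag{4}$$

*Proof.* The case $\theta=0$ is immediate. Otherwise let $\nu$ be the invariant law of $\mu$ and $n$ its state density. Since $e_\lambda$ vanishes for $y\notin O$ and $v$ vanishes for $x\in O$,

$$n(y)=1+\lambda\int_{\mathcal X\setminus O}n(x)V_\mu(x,y)\,dx,\qquad y\notin O.$$

For $|\lambda|<1/2$ this equation has a unique integrable solution. So $\nu=\nu_{\lambda,\mu}$ outside $O$. As $g$ vanishes on $O$, it follows that $\int g\,d\nu=\Phi_\lambda(\mu)$.

Put $\alpha_k=\int\psi_k\,d\nu$. The stationary density of the outcome is

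$$f(w)=1+\lambda\int v(w|\cdot)\,d\nu+\theta\Big[-\Delta_\lambda(\mu)\psi_1(y)+\sum_{k=1}^{K-2}\alpha_k\psi_{k+1}(y)+\alpha_{K-1}\chi(w)\Big].$$

Its $y$-marginal is $n$. Integrating against the $\psi_k$ gives $\alpha_1=-\theta\Delta_\lambda(\mu)$ and $\alpha_{k+1}=\theta\alpha_k$. Integrating against $\ell$ then gives

$$\eta_\mu=\int\ell+\lambda\Phi_\lambda(\mu)+\theta\alpha_{K-1}=\int\ell+\lambda\Phi_\lambda(\mu)-\theta^K\Delta_\lambda(\mu),$$

which implies (4). For $\mu=\bar\mu$ the bracket vanishes. Then $n=1$ on $O$, and so $\nu=\nu_{\lambda,\bar\mu}$ everywhere. ∎

Identity (4) leads to our first main result.

**Theorem 1** *Let two learning rules with finite budgets have expected costs $L$ and $L'$. If $L(p)\le L'(p)$ for every $p\in\mathcal N$, then $L(p)=L'(p)$ for every $p\in\mathcal C$.*

*Proof.* By adding ignored observations we may assume that both budgets equal $m$.

First let $p$ be smooth and have a pocket, and take $K=m+2$. By (4),

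$$(L-L')(p_{\lambda,\theta})=(\lambda-\theta^K)F(\lambda,\theta),\qquad F=E_{p_{\lambda,\theta}}\Delta_\lambda(\hat\mu)-E_{p_{\lambda,\theta}}\Delta_\lambda(\hat\mu').\tag{5}$$

This holds near the origin and at $(1,0)$. Let $E_1$ denote expectation under the uniform transition density. By Lemma 2 and a change of measure,

$$E_{p_{\lambda,\theta}}\Delta_\lambda(\hat\mu)=E_1\Big[\frac{d\nu_{\lambda,\bar\mu}}{dx}(x^\circ)\;\prod_{s<m}p_{\lambda,\theta}(w_s|x_s,a_s)\;\Delta_\lambda(\hat\mu)\Big].$$

Every factor is a power series in $\lambda$ that converges absolutely at radius $R$, in $L^1$ for the first factor and in the supremum norm for the others. Only the $m$ factors of the product depend on $\theta$, and they are affine in it. Therefore

$$F(\lambda,\theta)=\sum_{i\ge0}\sum_{j=0}^mF_{ij}\lambda^i\theta^j,\qquad\sum_{i,j}|F_{ij}|R^i<\infty.$$

Near the origin, the left side of (5) is nonpositive, while $\lambda-\theta^K$ changes sign across the curve $\lambda=\theta^K$. By continuity $F$ vanishes on that curve. Thus

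$$\sum_{i\ge0}\sum_{j=0}^mF_{ij}\,\theta^{Ki+j}=0\quad\text{for all small }\theta.$$

Since $j<K$, the exponents $Ki+j$ are distinct, so every $F_{ij}$ is zero. Evaluating (5) at $(1,0)$ gives $L(p)=L'(p)$.

Now let $p=1+v\in\mathcal C$ be arbitrary. The set $\{\nabla\ell\ne0\}$ projects onto a subset of $\mathcal X$ with nonempty interior. In it choose disjoint cubes $O_j'$ with volumes tending to zero, and smaller concentric open cubes $O_j$. Let $\zeta_j:\mathcal X\to[0,1]$ be smooth, zero on $O_j$, and one outside $O_j'$. Let $\tilde v_j$ be smooth functions converging uniformly to $v$, and put

$$p_j=1+\zeta_j(x)\zeta_j(y)\big(\tilde v_j(w|x,a)-\beta_j(x,a)\big),\qquad\beta_j=\frac{\int\zeta_j(y)\tilde v_j\,dw}{\int\zeta_j(y)\,dw}.$$

Here $\beta_j\to0$ uniformly. For large $j$, therefore, $p_j$ is a smooth density with pocket $O_j$ and $p_j\ge\frac12\min p$. Each $x$ lies in at most one $O_j'$, so Lemma 1(b) applies. The identity $L(p_j)=L'(p_j)$ passes to the limit. ∎

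**Corollary 1** *Suppose an algorithm satisfies $L_{m+1}\le L_m$ on $\mathcal N$ for all $m\ge m_0$. Then $L_m=L_{m_0}$ on all of $\mathcal C$ for $m\ge m_0$, and the algorithm is not consistent on $\mathcal N$.*

*Proof.* The first claim is Theorem 1. Consistency would now make the rule with budget $m_0$ exactly optimal throughout $\mathcal N$.

Take a small cube $O$ and a function $\chi$ as above, and a smooth $\varphi\ge0$, not identically zero, supported outside $O$. For small $\varepsilon>0$, the densities $p^\pm=1\pm\varepsilon\varphi(x)1\{a=1\}\chi(w)$ lie in $\mathcal N$. Their invariant densities equal one outside $O$, so

$$\eta_\mu(p^\pm)=\int\ell\pm\varepsilon\int\varphi(x)\mu(1|x)\,dx.$$

Optimality requires $\int\varphi(x)\hat\mu(1|x)\,dx$ to be almost surely $0$ under $p^+$ and almost surely $\int\varphi$ under $p^-$. This is impossible, because the two data laws have the same null sets. ∎

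So every algorithm that is consistent on $\mathcal N$ has infinitely many sample sizes at which one more observation hurts on some MDP in $\mathcal N$. Applying Theorem 1 with a constant rule also shows that a rule that is never worse in expectation than the proposal policy is never better than it.

Theorem 1 does not measure the harm. On the whole class $\mathcal C$, a rare-event argument in the tradition of [BS56] shows that it can be as large as the benefit.

**Proposition 1** *Let $d'=1$ and $\ell=u$. For every $p\in\mathcal C$ there are $p_j\in\mathcal C$ such that $L(p_j)\to1-L(p)$ for every rule that ignores the stationary draw.*

*Proof.* Take disjoint cubes of volumes $\varepsilon_j^4\to0$, and drop the index $j$. Inside the cube choose continuous functions $\varphi_0,\varphi_1$ with values in $[0,1]$ and disjoint supports, each equal to one on an open set. Let $f_i$ be a continuous density supported where $\varphi_i(y)=1$ and $|u-i|\le\varepsilon$. With $\varphi=1-\varphi_0-\varphi_1$, put

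$$p_j=\varphi(x)\big[(1-\varepsilon)p+\varepsilon cf_0+\varepsilon(1-c)f_1\big]+\sum_{i=0}^1\varphi_i(x)\big[(1-\varepsilon^2)f_i+\varepsilon^2\big].$$

Thus a low cost makes a long visit to the expensive trap more likely.

Let $\nu$ be invariant for $\mu$ under $p_j$. Put $\alpha=\int\varphi\,d\nu$, $\alpha_i=\int\varphi_i\,d\nu$, $\tilde\nu=\varphi\nu/\alpha$ and $\tilde\eta=\int c\,d\tilde\nu$. Testing the invariance equation against $\varphi_0$ and $\varphi_1$ gives

$$\varepsilon^2\alpha_0=\varepsilon\alpha\tilde\eta+O(\varepsilon^4),\qquad\varepsilon^2\alpha_1=\varepsilon\alpha(1-\tilde\eta)+O(\varepsilon^4).$$

Hence $\alpha=\varepsilon(1+O(\varepsilon))$ and $\alpha_1=1-\tilde\eta+O(\varepsilon)$. Multiplying the invariance equation by $\varphi/\alpha$ gives $\|\tilde\nu-\tilde\nu P_\mu\|=O(\varepsilon)$, where $P_\mu$ is the kernel under $p$. By (1), $\tilde\eta=\eta_\mu(p)+O(\varepsilon)$. Consequently

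$$\eta_\mu(p_j)=\alpha_1+O(\varepsilon)=1-\eta_\mu(p)+O(\varepsilon),$$

uniformly in $\mu$. Lemma 1(a) completes the proof. ∎

## 4 Monotone Learning in Finite State Spaces

The delay line needs arbitrarily many orthogonal functions. We now show that the conclusion changes when the state space is a known finite set of size $S\ge2$.

An outcome is now a next state $y$ and a cost $u\in\{0,1\}$, with probability $p(y,u|x,a)$. Costs in $[0,1]$ reduce to this case by unbiased random rounding. Average costs are measured from a fixed initial state. The MDP is *unichain* if every deterministic policy has a single recurrent class.

The data are one trajectory under a stationary randomized proposal. The pairs $Z_s=(X_s,a_s)$, $0\le s\le m$, form a Markov chain on a set of size $N=SM$. We record each move as an *edge* $e=(z,u,z')$ and write $P(e)$ for its probability given $z$. Any such $P$ defines an MDP by summing out the next action. Lemmas 3 and 4 hold for every $P$, which will allow us to apply them to an empirical chain.

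### 4.1 Signed returns

A trajectory can imitate a simulator by waiting for the desired pair. With a deadline, however, the chance of success depends on the previous outcome, and this biases the sample. We remove the dependence exactly.

Let $\tau_z$ be the hitting time of $z$, and put $\epsilon_n=\max_{z,z'}P_z(\tau_{z'}>n)$. Fix a target pair $o$ and an integer $n\ge1$. A *leg* watches the chain in rounds of $n$ steps and stops as soon as $o$ is hit. Its *skeleton* is the list of positions at the starts of its rounds, and is empty if the leg starts at $o$.

A *signed return* first performs one leg, with skeleton $\omega$. Then, for each $z\ne o$ in a fixed order, it waits for $z$ and performs a leg from there, with skeleton $\omega_z$. If a wait exceeds $n$ steps or a leg exceeds $N$ rounds, it stops with $\sigma=0$. Otherwise it checks three conditions:

- The path $\omega$ is self-avoiding.
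- Each $\omega_z$ is either $(z)$ or a simple cycle $(z,\dots,z)$ whose least element is $z$. A loop $(z,z)$ counts as a cycle.
- These cycles are disjoint from each other and from $\omega$.

If all three hold, then $\sigma=(-1)^{\text{number of cycles}}$. If not, $\sigma=0$.

**Lemma 3** *A signed return takes at most $2nN^2$ steps and ends at $o$ whenever $\sigma\ne0$. The mean $\Lambda_o=E_z\sigma$ does not depend on the starting pair $z$. It lies in $[0,1]$ and is at least $1-4N\epsilon_n$.*

*Proof.* The first sentence follows from the construction. On the pairs other than $o$, let $B(z,z')=P_z(\tau_o>n,\ Z_n=z')$ and $H=(I-B)\mathbf 1$. A skeleton $(z_0,\dots,z_j)$ has probability $B(z_0,z_1)\cdots B(z_{j-1},z_j)H(z_j)$.

The Leibniz formula expresses $\det(I-B)$ as a sum over families of disjoint cycles. Each family contributes the product of its $B$-weights times $(-1)^{\text{number of cycles}}$. Likewise, $\mathrm{adj}(I-B)(z,z')$ is a sum over self-avoiding paths from $z$ to $z'$. Each path contributes its $B$-weight times the same signed sum over the families disjoint from it.

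An accepted $\omega_z$ always ends at $z$, so all accepted runs share the factor $\prod_{z\ne o}P_o(\tau_z\le n)H(z)$. By the strong Markov property, the remaining factor in $E_z\sigma$ is $\det(I-B)$ if $z=o$. If $z\ne o$, it is

$$\big(\mathrm{adj}(I-B)H\big)(z)=\big(\mathrm{adj}(I-B)(I-B)\mathbf 1\big)(z)=\det(I-B).$$

The determinant is nonnegative because $B$ is substochastic. Finally, $\sigma=1$ if each of the $2N-1$ waits and legs takes at most $n$ steps, and this has probability at least $1-2N\epsilon_n$. ∎

### 4.2 Exact comparison of policies

For every pair $o$ in a fixed order, repeat the following $2(Sn+1)$ times: make a signed return to $o$ and record the next outcome. This produces a table of outcomes in at most $t_n=6N^4n^2$ steps. From now on let $\sigma$ be the product of all the signs. Applying Lemma 3 and the strong Markov property from the last return backwards, we obtain, for every function $\Psi$,

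$$E_z[\sigma\,\Psi(\text{table})]=\Lambda\,E[\Psi(\text{table of independent simulator draws})].\tag{6}$$

Here $\Lambda=\prod_o\Lambda_o^{2(Sn+1)}$ lies in $[0,1]$ and is at least $1-8N^3n\epsilon_n$.

Next we use spanning trees, as in [LW95, CF02]. For a stochastic matrix $Q$, let $\mathcal T_Q(x)$ be the total $Q$-weight of the spanning trees directed towards $x$. The Markov chain tree theorem [AT89] and the matrix-tree theorem state that

$$\mathcal T_QQ=\mathcal T_Q,\qquad\sum_x\mathcal T_Q(x)=\prod_{i\ge2}(1-\lambda_i),\tag{7}$$

where $1,\lambda_2,\dots$ are the eigenvalues of $Q$. The sum is positive exactly when $Q$ has one recurrent class.

For a deterministic policy $\mu$, let $Q_\mu=((I+P_\mu)/2)^n$. This matrix has the same invariant laws as $P_\mu$. Put $D_\mu=\sum_x\mathcal T_{Q_\mu}(x)$.

Split the table into two halves, each with $Sn+1$ entries per pair. Using fair coins and fresh entries of the first half, run $n$ lazy steps from every state $x$, and call the endpoint $f(x)$. Call $x$ a *root* if the edges $x'\to f(x')$, $x'\ne x$, form a tree directed towards $x$. Let $T_\mu$ be the number of roots divided by $S$.

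Repeat the construction with the second half. For each root $x$, read the cost in the last entry for $(x,\mu(x))$, which is still unused. Let $Y_\mu$ be the sum of these costs divided by $S$. Finally, put

$$G_{\mu\mu'}=\sigma\,(T_\mu Y_{\mu'}-T_{\mu'}Y_\mu).$$

**Lemma 4** *The array $G$ is antisymmetric and bounded by one. From every starting pair $z$,*

$$E_zG_{\mu\mu'}=W_{\mu\mu'}(\eta_{\mu'}-\eta_\mu),\qquad W_{\mu\mu'}=\Lambda D_\mu D_{\mu'}/S^2\ge0.\tag{8}$$

*If $P$ is irreducible and the MDP is unichain, then $S^2W_{\mu\mu'}\to1$ as $n\to\infty$.*

*Proof.* The first sentence holds because $T_\mu,Y_\mu\in[0,1]$. For an independent table, $x$ is a root with probability $\mathcal T_{Q_\mu}(x)$. So (7) gives $ET_\mu=D_\mu/S$ and $EY_\mu=D_\mu\eta_\mu/S$. Both identities also hold, with value zero, if $\mu$ has several recurrent classes. The two halves are independent, and (6) gives (8).

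Under the final assumptions, $\epsilon_n$ and the nontrivial eigenvalues of $Q_\mu$ tend to zero geometrically. Hence $\Lambda\to1$ and $D_\mu\to1$. ∎

### 4.3 Reducing the variance

The statistic $G$ uses its data wastefully, so we condition on a sufficient statistic. Given a block of $b$ transitions, put $n=\lfloor b^{1/10}\rfloor$. If $t_n>b$, set $\bar G=0$ and $W=0$. Otherwise let $\bar G$ be the average of $G$ over the coins and over all edge sequences with the same start and the same edge counts as the block. These sequences are equally likely under every $P$, so Lemma 4 holds for $\bar G$ as well.

For the error bound we use the class of MDPs with

$$1/\kappa\le2S\,p(y,u|x,a)\le\kappa\quad\text{for all }x,a,y,u,\tag{9}$$

where $\kappa\ge2$. Below, $C$ denotes constants depending only on $\kappa$, and "poly" denotes factors bounded by an absolute power of $\kappa N$.

**Lemma 5** *Assume (9) and the uniform proposal. For $b\ge\mathrm{poly}$ and every starting pair $z$,*

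$$W_{\mu\mu'}\ge\frac1{2S^2},\qquad E_z\Big(\bar G_{\mu\mu'}-\frac{\eta_{\mu'}-\eta_\mu}{S^2}\Big)^2\le\frac{CM}{S^4b}.$$

*Proof.* Let $\pi$ denote the stationary probabilities of pairs and edges. Then $\pi(z)\ge1/(\kappa N)$ and $\pi(e)\ge1/(2\kappa^2N^2)$. Let $\#e$ be the count of the edge $e$, let $\#z$ be the number of exits from $z$, and put $\hat P(e)=\#e/\#z$. Let $\mathcal E$ be the event that

$$\Big|\frac{\#e}{b\pi(e)}-1\Big|\le b^{-1/3}\quad\text{for all }e.$$

By (1) and the Poisson equation, $\#e-b\pi(e)$ differs by at most $C$ from a martingale with increments bounded by $C$. Azuma's inequality gives $P_z(\mathcal E^c)\le\mathrm{poly}\cdot\exp(-b^{1/3}/\mathrm{poly})$.

For $P$, and on $\mathcal E$ for $\hat P$, we have $\epsilon_n\le(1-1/(2\kappa N))^n$. In both cases the nontrivial eigenvalues of $Q_\mu$ have modulus at most $(1-1/(4\kappa))^n$. Hence $|S^2W-1|\le1/b$ for both chains once $b\ge\mathrm{poly}$. This proves the first claim.

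We next compare $\bar G$ with the plug-in estimate. Whittle's formula [Whi55, Bil61] states that the number of edge sequences with a given start, a given end $z_*$, and given positive counts satisfying flow balance is

$$\frac{\prod_z(\#z)!}{\prod_e(\#e)!}\;\mathcal T_{\hat P}(z_*).$$

Work on $\mathcal E$, and let $\omega$ be any edge sequence of length $t=t_n$ from the start of the block. The fraction of rearrangements that begin with $\omega$ is the ratio of this expression after and before the edges of $\omega$ are removed from the counts. The factorials contribute $t$ ratios, each a remaining edge count divided by a remaining exit count. Each such ratio, and each of the $N-1$ entries in a tree, is at least its original value times $1-t/\min_e\#e$. So the fraction is at least

$$\hat P(\omega)\,(1-\mathrm{poly}\cdot t/b)^{t+N}.$$

The first $t$ steps of a random rearrangement are therefore within $\mathrm{poly}\cdot b^{-3/5}$ in total variation of a trajectory of $\hat P$. Applying (8) to $\hat P$, whose average costs we denote by $\hat\eta_\mu$, gives

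$$\big|\bar G_{\mu\mu'}-(\hat\eta_{\mu'}-\hat\eta_\mu)/S^2\big|\le\mathrm{poly}\cdot b^{-3/5}\quad\text{on }\mathcal E.\tag{10}$$

It remains to bound the plug-in error. Let $h$ solve $\eta_\mu+h=c(\cdot,\mu(\cdot))+P_\mu h$, with $|h|\le C$. Put $d_s=u_s+h(X_{s+1})-h(X_s)-\eta_\mu$ and $z_x=(x,\mu(x))$. Invariance of the empirical stationary law $\hat\nu_\mu$ gives

$$\hat\eta_\mu-\eta_\mu=\sum_x\hat\nu_\mu(x)\,\frac1{\#z_x}\sum_{s:\,Z_s=z_x}d_s.$$

On $\mathcal E$, each inner average is at most $Cb^{-1/3}$ in absolute value. The same bound holds for $\|\hat\nu_\mu-\nu_\mu\|$, by (1), and for $|\#z_x/(b\pi(z_x))-1|$. Hence, up to an error of $Cb^{-2/3}$, the difference $\hat\eta_\mu-\eta_\mu$ equals

$$\frac1b\sum_{s<b}1\{a_s=\mu(X_s)\}\,\frac{\nu_\mu(X_s)}{\pi(Z_s)}\,d_s.$$

The summands are martingale differences bounded by $CM$. For $s\ge1$ each is nonzero with probability at most $1/M$. So this expression has second moment at most $CM/b$.

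Together with (10), the mean square in the lemma is at most $CM/(S^4b)+\mathrm{poly}\cdot b^{-6/5}+4P_z(\mathcal E^c)$. The first term dominates for $b\ge\mathrm{poly}$. ∎

### 4.4 The algorithm

We feed these comparisons into a multiplicative update of the type used for absolutely expedient learning automata [LT73]. Its logarithmic analysis follows [CMS07].

Choose an integer $b_0\ge1$, and cut the trajectory into consecutive blocks of lengths $b_k=b_0+\lceil kM/S^5\rceil$, $k\ge1$. Let $\bar G^k$ be the statistic of block $k$, and put $\gamma_k=1/(8\log(k+2))$. Start from the uniform law $q_0$ on the $M^S$ deterministic policies, and update

$$\xi_k(\mu)=\sum_{\mu'}q_{k-1}(\mu')\bar G^k_{\mu\mu'},\qquad q_k(\mu)=q_{k-1}(\mu)\big(1+\gamma_k\xi_k(\mu)\big).\tag{11}$$

By antisymmetry, $q_k$ is a probability vector. Given $m$ transitions containing $k$ complete blocks, return a policy drawn from $q_k$. Its conditional expected cost is $J_k=\sum_\mu q_k(\mu)\eta_\mu$.

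**Theorem 2** *On a known finite state space, with data from one trajectory under a stationary proposal, algorithm (11) has the following properties.*

*(a) For every MDP and every proposal, $J_k$ is a supermartingale. In particular, $L_{m+1}\le L_m$ for all $m$.*

*(b) If the MDP is unichain and the state-action chain of the proposal is irreducible, then $L_m\to\eta^*$.*

*(c) There is an absolute constant $c_0$ such that, with $b_0=\lceil(\kappa SM)^{c_0}\rceil$ and the uniform proposal, every MDP satisfying (9) has*

$$L_m-\eta^*\le C\log M\,\log(m+2)\Big(\sqrt{\frac{SM}m}+\frac{S^3b_0}m\Big)\quad\text{for all }m\ge1.$$

*Proof.* Let $E_{k-1}$ denote expectation given the first $k-1$ blocks, including the pair at which block $k$ starts. By (8) and the symmetry of $W$,

$$E_{k-1}[J_k-J_{k-1}]=-\frac{\gamma_k}2\sum_{\mu,\mu'}q_{k-1}(\mu)q_{k-1}(\mu')W^k_{\mu\mu'}(\eta_\mu-\eta_{\mu'})^2\le0.$$

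This proves (a).

Let $\mu^*$ be an optimal deterministic policy, and write $\xi_k=\xi_k(\mu^*)$. We have $q_K(\mu^*)\le1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence

$$\sum_{k\le K}E[\gamma_k\xi_k-\gamma_k^2\xi_k^2]\le S\log M.\tag{12}$$

By (8), $E_{k-1}\xi_k\ge0$ always. Whenever all entries of $W^k$ are at least $1/(2S^2)$,

$$E_{k-1}\xi_k\ge\frac{J_{k-1}-\eta^*}{2S^2}.\tag{13}$$

In case (b), Lemma 4 gives (13) for all $k$ from some $k_0$ on. Using (a) and $|\xi_k|\le1$, we obtain

$$\frac{EJ_K-\eta^*}{2S^2}\sum_{k=k_0}^K\gamma_k\le S\log M+\sum_{k\le K}\gamma_k^2.$$

Since $\gamma_k\to0$ and $\sum\gamma_k=\infty$, this proves (b).

In case (c), Lemma 5 gives (13) for every $k$. With Jensen's inequality and $b_k\ge kM/S^5$, it also gives

$$E_{k-1}\xi_k^2\le\frac{2(J_{k-1}-\eta^*)}{S^2}+\frac{CS}k.$$

Insert both bounds in (12), and use (a), $\gamma_k\le1/8$ and $\sum_k\gamma_k^2/k<\infty$. The result is

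$$EJ_K-\eta^*\le\frac{CS^3\log M\,\log(K+2)}{K+1},$$

which holds trivially for $K=0$ as well. If $m$ transitions contain exactly $K$ complete blocks, then $K\le m<(K+1)(b_0+1)+(K+1)^2M/S^5$. Therefore

$$\frac1{K+1}\le\frac{2(b_0+1)}m+\sqrt{\frac{2M}{S^5m}},$$

and (c) follows. ∎

No algorithm using these data, monotone or not, improves on the order $\sqrt{SM/m}$ over the class (9). This is the usual bandit lower bound. For $m\ge SM$, put $\varepsilon=\frac18\sqrt{SM/m}$. Let next states be uniform and independent of the costs. Let all mean costs be $1/2$, except that one independently and uniformly chosen action per state has mean cost $1/2-\varepsilon$. A given pair is sampled at most $2m/(SM)$ times in expectation. Removing the advantage at one state thus changes the data law by at most $6/64$ in relative entropy. By Pinsker's inequality, the best action there is chosen with probability at most $1/M+1/4\le3/4$. The excess cost, averaged over these MDPs, is at least $\varepsilon/4$.

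## 5 Optimal Portfolio Choice

We illustrate the results with a variant of the investment problem in [OG00]. Each day an investor observes a market indicator $x$, such as volatility, and holds one of $M$ risky portfolios. Daily logarithmic losses are assumed to be bounded and are rescaled to $u\in[0,1]$. Minimizing average cost then maximizes the growth rate of wealth.

Suppose first that her trades do not affect the indicator, that the market starts in stationarity, and that $M=2$. Let $\eta_1$ and $\eta_2$ be the average costs of the two portfolios. She can try a random portfolio for one day, switch to the other with probability equal to the observed $u$, and then hold her choice forever. Her expected cost is

$$\tfrac12(\eta_1+\eta_2)-\tfrac12(\eta_1-\eta_2)^2.$$

For this price taker, a single observation is enough to dominate a coin flip. So Theorem 1 is not a general fact about statistical decisions. It depends on actions having delayed consequences.

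Now allow the joint density of the loss and the next indicator to depend on her choice, so that there may be market impact. If the indicator is continuous, Theorem 1 applies. Any rule with a finite budget that beats the coin flip in one market in $\mathcal C$ must lose to it in some market in $\mathcal N$, however small $\delta$ is. The same holds when a rule is compared with a version of itself that uses less data.

If instead the indicator is a controlled Markov chain on a known finite set of regimes, Theorem 2(a) applies. Her expected growth rate can then be made nondecreasing in the length of the record, whatever the market impact.

## 6 Conclusions

We asked whether more data can be guaranteed to help in average-cost reinforcement learning. For MDPs with continuous positive densities, and for rules with finite budgets that return stationary policies, no rule dominates another. Monotonicity and consistency are therefore incompatible, even on a uniformly smooth and rapidly mixing class.

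On a known finite state space, one trajectory supports an exactly monotone algorithm. It is consistent for unichain MDPs with irreducible sampling, and nearly minimax on the class (9) under uniform sampling.

Two questions remain open. We have not determined the smallest violation of monotonicity that a consistent algorithm can achieve on $\mathcal N$. We also do not know whether Theorem 2 can be achieved in polynomial time.
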